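\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title[Random convolutional Boltzmann machines]{Random Convolutional Boltzmann Machines, the Parisi Formula, and $p$-Adic Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Boltzmann machines made of $K$ binary channels on a finite Abelian group $G$, where every pair of channels is coupled by a convolution filter with independent Gaussian entries. The main example is $G=\Z_p/p^l\Z_p$. If $K/\log(2\#G)\to\infty$, we prove that the free energy converges to the Parisi formula of the Sherrington--Kirkpatrick model, at every positive temperature and every constant bias. If $K/\log\#G\to0$, it diverges. For zero bias, and $K$ at least a large multiple of $\log(2\#G)$, we also describe the samples outside an event of exponentially small probability. The absolute value of the autocorrelation is approximately ultrametric on the whole group, and patches of bounded size are distributed, approximately and up to signs, as the output of a tree-shaped belief network. For odd $p$, on balls of bounded depth, the tree is the $p$-adic tree, although the law of the weights does not involve the $p$-adic norm. For fixed $l$, each of these $p$-adic networks occurs at no cost in free energy. Restricted (bipartite) machines are not covered.
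\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

The correspondence between neural networks and statistical field theories has a non-Archimedean version, introduced by Z\'{u}\~{n}iga-Galindo in \cite{Z1}, see also \cite{Z2}, \cite{Z3}. Its networks live on the group $G_l=\Z_p/p^l\Z_p$, whose elements are the leaves of a rooted tree of depth $l$. Their weights have the convolutional form $w(i-j)$, as in \cite{Lee}, so the number of parameters is linear in the number of units. The guiding idea of \cite{Z1} is that a deep belief network (DBN) in the sense of \cite{Hinton} ought to be an ultrametric spin glass. That article also warns that the ultrametricity of the $p$-adic numbers and the ultrametricity produced by replica symmetry breaking are distinct notions.

This leaves two basic questions. Is a convolutional machine a spin glass at all? Its energy is exactly translation invariant and contains very little disorder, so it may simply crystallize. And if it is a spin glass, is there a relation between the two ultrametricities? We answer both questions for machines with several channels and random filters.

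Let $G$ be a finite Abelian group with $n$ elements. A configuration consists of $K$ fields $\sigma_a:G\to\{-1,1\}$, called channels, so there are $N=Kn$ units. We set
\begin{equation}\label{H}
H(\sigma)=\frac{1}{\sqrt{2N}}\sum_{a,b=1}^{K}\ \sum_{i,j\in G}w_{ab}(j-i)\,\sigma_a(i)\sigma_b(j),
\end{equation}
where the $w_{ab}(g)$ are independent standard Gaussian variables. The Boltzmann distribution is proportional to $\exp(\beta H(\sigma)+h\sum_{a,i}\sigma_a(i))$, with $\beta>0$ and $h\in\R$. For $G=G_l$, any two channels interact through a convolution, as the visible and hidden fields do in \cite{Z1}. Here all pairs of channels interact. When $G$ is trivial, (\ref{H}) is the Sherrington--Kirkpatrick (SK) model.

In Theorem \ref{Thm1} we show that the free energy converges to the Parisi formula of the SK model whenever $K/\log(2n)\to\infty$, and that it diverges whenever $K/\log n\to0$. The machine has $NK$ weights. Hence slightly more than $N\log N$ shared weights produce the same free energy as $N^2$ independent ones. On $G_l$, the relevant parameter is the ratio between the width $K$ and the depth $l$.

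In Theorem \ref{Thm2} we take $h=0$ and $K\geq C\log(2n)$, and we study the autocorrelation of a single sample,
\[
Q_\sigma(g)=\frac1N\sum_{a,i}\sigma_a(i)\sigma_a(i+g).
\]
Outside an event of probability $e^{-cK}$, with $C$ and $c$ depending on $\beta$ and $\epsilon$,
\[
|Q_\sigma(g+g')|\geq\min\{|Q_\sigma(g)|,|Q_\sigma(g')|\}-\epsilon\quad\text{for all }g,g'\in G.
\]
Thus the translates of a sample, of which there may be exponentially many in $K$, are arranged like the replicas of a spin glass. The level sets of a translation-invariant ultrametric are subgroups, and the subgroups of $G_l$ are the $p$-adic balls about the origin. On balls of bounded depth, the ultrametricity of replicas therefore becomes $p$-adic ultrametricity. For odd $p$ we identify the whole local law of the sample: it is close to the output of a belief network with one hidden unit at each interior vertex of the $p$-adic tree. In Theorem \ref{Thm3} we prove a converse for fixed $l$. Each of these networks occurs at no cost in free energy, and an arbitrarily weak perturbation selects it. We do not determine which of them dominates in the unperturbed machine.

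We now describe earlier work. The Parisi formula is due to Guerra \cite{Guerra} and Talagrand \cite{Tal06}. Ultrametricity under the Ghirlanda--Guerra identities is due to Panchenko, see \cite{Pan}, and see \cite{AL} for recent results on overlaps. A free energy cost for violating it was predicted in \cite{FPV}. Parisi and Sourlas \cite{PS} wrote Parisi matrices as functions of a $p$-adic distance between replica indices; in our setting the indices are points of space. Glassy behavior without site disorder was studied by the replica method in \cite{BM}, \cite{MPR}, and ultrametric overlaps between translates of deterministic sequences appear in \cite{EHM}. For fixed $G$, (\ref{H}) is a vector spin glass. The theory of such models gives variational formulas over matrix-valued paths of fixed dimension, see, e.g., \cite{PanV}, and see \cite{Issa} for the role of symmetries. The closest result on convolutional networks that we know is \cite{DGKZ}, which shows that approximate message passing has the same state evolution for random convolutional layers with many channels as for dense layers. We are not aware of an earlier computation of the low-temperature free energy of (\ref{H}) for a nontrivial $G$.

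The proofs rest on two ideas. The first is a trial path for Guerra's interpolation, obtained from the power spectrum of a configuration by reverse water-filling, the procedure familiar from rate-distortion theory. For $n=2$ it is essentially Talagrand's choice for two coupled replicas \cite{Tal06}. The second deals with the fact that the spectrum is chosen after the weights are known. A union bound over all spectra would need $K\gg n$. We instead reveal the spectrum scale by scale and apply a transportation inequality on each scale. The resulting errors lie in orthogonal subspaces, and this gives the threshold $\log n$.

Section \ref{S2} collects the known results that we use. Section \ref{S3} introduces the free energy and the belief networks. Section \ref{S4} proves the Parisi formula, and Section \ref{S5} the results on samples. The last two sections contain open problems and conclusions.

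\section{\label{S2}Basic facts on $p$-adic groups and spin glasses}

\subsection{The groups $G_l$}

Let $p$ be a prime and $G_l=\Z_p/p^l\Z_p\simeq\Z/p^l\Z$, see, e.g., \cite{VVZ}. For $g\neq0$ in $G_l$, let $\ord(g)\in\{0,\dots,l-1\}$ be the largest $k$ with $g\in p^kG_l$, so that $|g|_p=p^{-\ord(g)}$. The cosets of $p^kG_l$ are the vertices at level $k$ of the $p$-adic tree. The balls $p^kG_l$ are the only subgroups of $G_l$. For $l_0\leq l$ we identify $p^{l-l_0}G_l$ with $G_{l_0}$.

\subsection{Multipliers}

Let $\widehat G$ be the group of characters of $G$, and $\widehat f(\chi)=\sum_gf(g)\overline{\chi(g)}$. A \emph{multiplier} is a function $\lambda:\widehat G\to\mathbb C$ with $\lambda(\overline\chi)=\overline{\lambda(\chi)}$. It acts on $\R^G$ by multiplying Fourier transforms, and on $\R^N=(\R^G)^K$ channel by channel. We set
\[
\tr\lambda=\frac1n\sum_\chi\lambda(\chi),\qquad\lambda[g]=\frac1n\sum_\chi\lambda(\chi)\chi(g).
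\]
The matrix of $\lambda$ on $\R^G$ is $(\lambda[i-j])$. In particular, all its diagonal entries equal $\tr\lambda$.

On $\R^N$ we write $x\cdot y$ and $|x|$ for the Euclidean product and norm, and we put $\langle x,y\rangle=N^{-1}x\cdot y$ and $\|x\|^2=\langle x,x\rangle$. The \emph{cross spectrum} and the \emph{spectrum} are
\[
\rho_{x,y}=\frac1N\sum_a\overline{\widehat{x}_a}\,\widehat{y}_a,\qquad\rho_x=\rho_{x,x}\geq0.
\]
Then $\langle x,\lambda y\rangle=\tr(\lambda\rho_{x,y})$ and $|\rho_{x,y}|^2\leq\rho_x\rho_y$. For a configuration $\sigma$, we have $\tr\rho_\sigma=1$ and $Q_\sigma(g)=\rho_\sigma[g]$.

\subsection{The Parisi formula}

For a probability measure $\mu$ on $[0,1]$, put $\zeta(s)=\mu([0,s])$ and let $\Phi$ solve
\begin{equation}\label{PDE}
\partial_s\Phi+\frac{\beta^2}{2}\left(\Phi_{xx}+\zeta(s)\Phi_x^2\right)=0,\qquad\Phi(1,x)=\log2\cosh x.
\end{equation}
The free energy of the SK model converges to
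\[
\cP=\min_\mu\Big\{\Phi(0,h)-\frac{\beta^2}{2}\int_0^1s\zeta(s)\,ds\Big\},
\]
see \cite{Tal06}, and the minimizer is unique \cite{AC2}. From now on $\mu$, $\zeta$, $\Phi$ refer to the minimizer, and $q=\max\supp\mu$. The $x$-derivatives of $\Phi$ of positive order are bounded, hence Lipschitz in $s$ by (\ref{PDE}). Moreover $|\Phi_x|\leq1$ and $0<\Phi_{xx}\leq1$, see \cite{AC1}. For $s\geq q$ one has $\Phi(s,x)=\log2\cosh x+\beta^2(1-s)/2$.

Given a Brownian motion $W$, let
\begin{equation}\label{SDE}
dX_s=\beta^2\zeta(s)\Phi_x(s,X_s)\,ds+\beta\,dW_s,\qquad X_0=h.
\end{equation}
Then $M_s=\Phi_x(s,X_s)$ satisfies $dM_s=\beta\Phi_{xx}(s,X_s)\,dW_s$. We set $\Gamma(s)=\E M_s^2$, so that $\Gamma'(s)=\beta^2\E\Phi_{xx}(s,X_s)^2$. By \cite[Proposition 1.1 and Lemma 3.8]{JT}, $q<1$, every $s\in\supp\mu$ satisfies $\Gamma(s)=s$ and $\Gamma'(s)\leq1$, and
\begin{equation}\label{opt}
\int_q^t(\Gamma(s)-s)\,ds\leq0\quad\text{for }q\leq t\leq1.
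\end{equation}

\begin{lemma}\label{L1}
Let $h=0$. Then $\supp\mu=[0,q]$, $\Gamma(s)=s$ on $[0,q]$, and $\Gamma'<1$ on $(q,1]$.
\end{lemma}

\begin{proof}
If $\beta\leq1$, then $\mu=\delta_0$ and $\Gamma'(s)=\beta^2\E\sech^4X_s<1$ for $s>0$. Let $\beta>1$. The equality $\supp\mu=[0,q]$, with $q>0$, is Lopatto's theorem \cite[Theorem 1.1]{Lop}. By \cite[Lemma 2.4 and Proposition 4.1]{Lop}, for $s\geq q$ the density of $X_s$ is $e^{\Phi(s,x)}\E f(x+\beta\sqrt{s-q}\,\xi)$, where $\xi$ is standard Gaussian and $f$ is even and log-concave. Hence
\[
\Gamma'(s)=2\beta^2e^{\beta^2(1-s)/2}\,\E\,(f*\sech^3)(\beta\sqrt{s-q}\,\xi).
\]
The convolution is even and log-concave, so it is nonincreasing in $|x|$. Therefore $\Gamma'$ decreases strictly on $[q,1]$, starting from $\Gamma'(q)\leq1$.
\end{proof}

We also need the TAP representation. Let $H_K$ be (\ref{H}) for the trivial group, and let $S(y)$ be the entropy of a random sign with mean $y$. For a continuous function $f$ on $[-1,1]$, put
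\[
T_{K,\epsilon}(f)=\frac1K\max\Big\{\beta H_K(\mathbf m)+\sum_a\big(h\mathbf m_a+S(\mathbf m_a)+f(\mathbf m_a)\big)\Big\},
\]
where $\mathbf m$ runs over the points of $[-1,1]^K$ with $|K^{-1}\sum_a\mathbf m_a^2-q|\leq\epsilon$. Let $\Phi^f$ solve the equation in (\ref{PDE}) on $[0,q]$, with $\Phi^f(q,x)=\max_{|y|\leq1}\{xy+S(y)+f(y)\}$. Chen and Panchenko \cite[Theorems 1 and 5]{CP} proved that
\begin{equation}\label{TAP}
\lim_{\epsilon\downarrow0}\lim_{K\to\infty}\E T_{K,\epsilon}(f)\leq\Phi^f(0,h)-\frac{\beta^2}{2}\int_0^qs\zeta(s)\,ds,
\end{equation}
and that for $f=0$ both sides equal $\cP-\beta^2(1-q)^2/4$.

\subsection{Gaussian tools}

We use Gaussian concentration, Sudakov's inequality, and Talagrand's concentration inequality for convex Lipschitz functions of independent bounded variables, see \cite{BLM}. We denote Shannon entropy by $\Ent$ and relative entropy by $KL$. Three further tools are needed.

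\emph{Kahane's inequality} \cite{Kahane}. Let $\Psi$, $\Psi'$ be centered Gaussian fields with bounded variances on a countable set with a finite measure $\pi$. If $\E\Psi_x\Psi_y\geq\E\Psi'_x\Psi'_y$ for all $x,y$, then
\begin{equation}\label{Kah}
\E\log\int e^{\Psi-\frac12\Var\Psi}d\pi\leq\E\log\int e^{\Psi'-\frac12\Var\Psi'}d\pi.
\end{equation}
Consequently, $\E\log\int e^{\Psi}d\pi\leq\E\log\int e^{\Psi'}d\pi+\frac12\sup(\Var\Psi-\Var\Psi')$.

\emph{Ruelle cascades} \cite[Chapter 2]{Pan}. Given $0<t_1<\dots<t_r<1$, there are random probability weights $(v_\alpha)_{\alpha\in\mathbb N^r}$ with the following property. Attach independent standard Gaussian vectors $\omega_{\alpha|j}$ to the initial segments $\alpha|j$. For a Lipschitz function $\Xi_r(\omega_1,\dots,\omega_r)$, put $\Xi_{j-1}=t_j^{-1}\log\E_{\omega_j}e^{t_j\Xi_j}$. Then
\begin{equation}\label{RPC}
\E\log\sum_\alpha v_\alpha\exp\Xi_r(\omega_{\alpha|1},\dots,\omega_{\alpha|r})=\Xi_0.
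\end{equation}

\emph{Transportation inequalities.} If a random vector $\xi$ has relative entropy $\kappa$ with respect to the standard Gaussian law, then its image $\xi'$ under the Knothe--Rosenblatt map is standard Gaussian and $\E|\xi-\xi'|^2\leq2\kappa$, see \cite{Tal96}. This map depends measurably on the law of $\xi$. If a law on $\{-1,1\}^N$ has relative entropy $\kappa$ with respect to a product law, then the two can be coupled so that they differ in at most $\sqrt{N\kappa/2}$ coordinates on average. This is Marton's inequality, see \cite[Chapter 8]{BLM}.

\section{\label{S3}Random convolutional machines and belief networks on trees}

\subsection{The free energy}

Formula (\ref{H}) defines $H$ on all of $\R^N$. Expanding the product and using Parseval's identity,
\begin{equation}\label{cov}
\E H(x)H(y)=\frac N2\sum_{g\in G}\Big(\frac1N\sum_{a,i}x_a(i)y_a(i+g)\Big)^2=\frac N2\tr|\rho_{x,y}|^2.
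\end{equation}
For a deterministic set $A$ of configurations, let
\[
Z(A)=\sum_{\sigma\in A}\exp\Big(\beta H(\sigma)+h\sum_{a,i}\sigma_a(i)\Big),\qquad F(A)=\frac1N\E\log Z(A).
\]
We omit $A$ when it is the set of all configurations. The Boltzmann distribution is $\boldsymbol P(A)=Z(A)/Z$.

Since $\Var H(\sigma)\leq Nn/2$, Gaussian concentration gives, for nonempty $A$,
\begin{equation}\label{conc}
\mathbb P\left(|N^{-1}\log Z(A)-F(A)|\geq t\right)\leq2e^{-Kt^2/\beta^2}.
\end{equation}
For a partition of $A$ into $L$ cells $A_1,\dots,A_L$, the corresponding maximal inequality gives
\begin{equation}\label{cells}
F(A)\leq\max_kF(A_k)+\frac{\log L}{N}+\beta\sqrt{\frac{\log L}{K}}.
\end{equation}

\begin{notation}
A sequence of pairs $(G,K)$ is called wide if $K/\log(2n)\to\infty$. The symbol $o(1)$ refers to such a sequence, with all other parameters fixed. The letter $C$ denotes constants depending only on $\beta$ and $h$.
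\end{notation}

Along a wide sequence $n\log N=o(N)$. By (\ref{cells}), any partition of $A$ into $N^{O(1)}$ cells then has a cell with free energy $F(A)-o(1)$.

\subsection{Belief networks on trees}

In this subsection $h=0$. A symmetric $m\times m$ matrix $u$ is \emph{ultrametric} if $u_{kk}=1$ and $u_{kk''}\geq\min\{u_{kk'},u_{k'k''}\}$ for all indices. Suppose that its off-diagonal entries lie in $[0,q]$. Let $(W^1,\dots,W^m)$ be a centered Gaussian process with independent increments and
\[
\E W^k_sW^{k'}_s=\min\{s,u_{kk'}\}.
\]
Let $X^k$ solve (\ref{SDE}) with driving motion $W^k$. Given these processes, draw independent signs $\eta_k$ with means $\tanh X_1^k$. We denote by $\boldsymbol B_u$ the law of $(\eta_1,\dots,\eta_m)$. It depends continuously on $u$, and $\E\eta_k\eta_{k'}=u_{kk'}$ by Lemma \ref{L1}. Let $\mathcal B_m$ be the set of laws of $(e_1\eta_1,\dots,e_m\eta_m)$, for all such $u$ and all fixed signs $e_k$.

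The law $\boldsymbol B_u$ is the output of a belief network on the tree defined by $u$. Each branching vertex carries a real hidden unit, the value of $X$ at the branching time. Each hidden unit is drawn from its parent through the transition kernel of (\ref{SDE}). A visible unit whose parent has time $s$ and value $x$ equals $1$ with probability $(1+\Phi_x(s,x))/2$.

A \emph{$p$-adic belief network of depth $l$} is a law $\boldsymbol B_u$ on $\{-1,1\}^{G_l}$ for which $u$ is a Parisi matrix:
\begin{equation}\label{Parisi}
u_{ij}=q_{\ord(i-j)}\ \text{ for }i\neq j,\qquad0\leq q_0\leq\dots\leq q_{l-1}\leq q.
\end{equation}
It has $l$ hidden layers, and it is invariant under all the isometries of $G_l$.

Finally, for a tuple $\boldsymbol g=(g_1,\dots,g_m)$ of distinct elements of $G$, the \emph{patch law} of a configuration is the empirical measure
\[
L^{\boldsymbol g}_\sigma=\frac1N\sum_{a,i}\delta_{(\sigma_a(i+g_1),\dots,\sigma_a(i+g_m))}.
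\]
Its correlations are the numbers $Q_\sigma(g_k-g_{k'})$. Distances between laws are measured in total variation.

\section{\label{S4}Wide convolutional machines obey the Parisi formula}

\subsection{The key construction}

Given $\sigma$, round $\rho_\sigma(\chi)$ down to a multiple of $N^{-2}$ for every nontrivial $\chi$. Then adjust the value at the trivial character so that the trace is $1$. We call the result $\widetilde\rho$. It is a multiplier with values in $N^{-2}\Z\cap[0,n]$, and $|\widetilde\rho-\rho_\sigma|\leq1/N$.

The function $\nu\mapsto\tr(\widetilde\rho-\nu)_+$ is convex and decreases strictly from $1$ to $0$ on $[0,\max\widetilde\rho]$. Let $\nu(s)$ be its inverse, which is also convex, and put
\[
\gamma(s)=(\widetilde\rho-\nu(s))_+,\qquad0\leq s\leq1.
\]
This path of multipliers increases from $0$ to $\widetilde\rho$, and $\tr\gamma(s)=s$.

Fix an integer $r\geq4\beta^2$. We set $\delta=1/r$, $s_j=j\delta$, and
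\[
\nu_j=\nu(s_j),\quad\gamma_j=\gamma(s_j),\quad\Delta_j=\gamma_j-\gamma_{j-1},\quad b_j=\nu_{j-1}-\nu_j.
\]
Since $\Delta_j=\min\{(\widetilde\rho-\nu_j)_+,b_j\}$, we have
\begin{equation}\label{water}
\tr\Delta_j=\delta,\quad\max\Delta_j=b_j,\quad\gamma_{j-1}\Delta_j=b_j\gamma_{j-1},\quad n\delta\geq b_1\geq\dots\geq b_r\geq\delta.
\end{equation}
All these objects depend on $\sigma$, which we indicate by a superscript when necessary.

A nonempty set $A$ is \emph{homogeneous} if $\nu_0,\dots,\nu_r$ are the same for all $\sigma\in A$. For $j\geq1$, the number $\nu_j$ is determined by the size of $\{\widetilde\rho>\nu_j\}$ and the sum of $\widetilde\rho$ over this set. Hence every set splits into $N^{O(r)}$ homogeneous cells. For a homogeneous set we define
\[
\zeta_j=(1-\delta)\zeta(s_{j-1})+\frac{j\delta}{r+1},\qquad t_j=\frac{\zeta_j\delta}{b_j},\qquad1\leq j\leq r.
\]
Then $|\zeta_j-\zeta(s_{j-1})|\leq\delta$ and $0<t_1<\dots<t_r<1$.

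\begin{lemma}\label{L2}
Let $A$ be homogeneous. There are random vectors $\omega_1,\dots,\omega_r\in\R^N$ and a random $\sigma\in A$ such that
\[
NF(A)\leq\E\,Y\cdot\sigma+\Ent(\sigma\mid\omega)-\sum_j\frac{\kappa_j}{t_j}-\frac{\beta^2N}{2}\sum_j\zeta_js_{j-1}\delta+\beta^2.
\]
Here $Y=h\mathbf 1+\beta\sum_j(\Delta_j^\sigma)^{1/2}\omega_j$, and $\kappa_j<\infty$ is the mean relative entropy, with respect to the standard Gaussian law, of the law of $\omega_j$ given $\omega_1,\dots,\omega_{j-1}$.
\end{lemma}

\begin{proof}
Take a Ruelle cascade with parameters $t_j$. Let $\alpha\wedge\alpha'$ be the length of the common initial segment of $\alpha$ and $\alpha'$. To two pairs $(\sigma,\alpha)$, $(\sigma',\alpha')$ we attach the multiplier
\[
\lambda=\sum_{j\leq\alpha\wedge\alpha'}(\Delta_j^\sigma\Delta_j^{\sigma'})^{1/2}.
\]
At each character, $\lambda$ is a positive semidefinite kernel on pairs, and hence so is $\lambda^2$. Let $y(\sigma,\alpha)$ be a centered Gaussian field with covariance $\frac N2\tr\lambda^2$, independent of everything else. We compare
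\[
\Psi=\beta H(\sigma)+\beta y(\sigma,\alpha)\quad\text{with}\quad\Psi'=\beta\sum_j\sigma\cdot(\Delta^\sigma_j)^{1/2}\omega_{\alpha|j}.
\]
By (\ref{cov}), the difference of their covariances is $\frac12\beta^2N\tr|\rho_{\sigma,\sigma'}-\lambda|^2\geq0$. On the diagonal $\lambda=\widetilde\rho$, so the difference is at most $\beta^2$. Kahane's inequality and (\ref{RPC}) give
\[
NF(A)+\E\log\sum_{\sigma\in A}\boldsymbol P(\sigma\mid A)\sum_\alpha v_\alpha e^{\beta y(\sigma,\alpha)}\leq\Xi_0+\beta^2,
\]
where $\Xi_r(\omega)=\log\sum_{\sigma\in A}e^{Y^\sigma\cdot\sigma}$. For each fixed $\sigma$, by (\ref{RPC}) and (\ref{water}),
\[
\E\log\sum_\alpha v_\alpha e^{\beta y(\sigma,\alpha)}=\frac{\beta^2N}{4}\sum_jt_j\tr(\gamma_j^2-\gamma_{j-1}^2)\geq\frac{\beta^2N}{2}\sum_jt_jb_js_{j-1}.
\]
By Jensen's inequality, this also bounds from below the second term of the previous display. Recall that $t_jb_j=\zeta_j\delta$.

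It remains to rewrite $\Xi_0$. Give $\omega_j$ the conditional density $e^{t_j(\Xi_j-\Xi_{j-1})}$ with respect to the Gaussian law. Given $\omega$, choose $\sigma\in A$ with probability $e^{Y^\sigma\cdot\sigma-\Xi_r}$. Under this law, $\kappa_j=t_j\E(\Xi_j-\Xi_{j-1})$ and $\E\Xi_r=\E\,Y\cdot\sigma+\Ent(\sigma\mid\omega)$. Thus $\Xi_0=\E\Xi_r-\sum_j\kappa_j/t_j$, and the lemma follows.
\end{proof}

In Lemma \ref{L2} the multipliers $\Delta_j$ are correlated with the noise on which they act. The next lemma shows that this correlation costs only $O(n\log N)$ per layer. We work under the law just constructed, with $N\geq2$. Let $\cF_j$ be the $\sigma$-field generated by $\omega_1,\dots,\omega_j$ and $\gamma_j$. These $\sigma$-fields increase with $j$, because $\gamma_{j-1}=(\gamma_j-b_j)_+$.

\begin{lemma}\label{L3}
One can write $\Delta_j^{1/2}\omega_j=z_j+d_j$, with $z_j$ and $d_j$ measurable with respect to $\cF_j$, so that
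\begin{gather}
\E\left[\exp\left(\theta\cdot z_j-\tfrac12\theta\cdot\Delta_j\theta\right)\mid\cF_{j-1}\right]=1\quad\text{for all }\theta\in\mathbb C^N,\label{expmart}\\
\E|d_j|^2\leq2b_j\kappa_j+Cn\delta\log N.\label{drift}
\end{gather}
Here the dot product is extended bilinearly. In particular, given $\cF_{j-1}$, the vector $z_j$ is centered, its covariance is at most $b_jI$, and each of its coordinates is Gaussian with variance $\delta$.
\end{lemma}

\begin{proof}
Fix $j$. Put $T_0=\emptyset$ and $T_k=\{\chi:\Delta_j(\chi)>2^{-k}b_j\}$ for $k\geq1$. Since $A$ is finite, these sets stabilize after a bounded number of steps. Let $\tau_k$ be the restriction of $\widetilde\rho$ to $T_k$. It determines $\tau_1,\dots,\tau_{k-1}$ and $\gamma_{j-1}$. Let $\Pi_k$ be the projection with multiplier $1_{T_k\setminus T_{k-1}}$, and let $\xi_k=\Pi_k\omega_j$. Denote by $\mathcal G_k$ the $\sigma$-field generated by $\omega_1,\dots,\omega_{j-1}$, $\tau_k$ and $\xi_1,\dots,\xi_{k-1}$. Then
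\[
\cF_{j-1}\subset\mathcal G_1\subset\mathcal G_2\subset\dots\subset\cF_j.
\]
Let $\kappa_{j,k}$ be the mean relative entropy of the law of $\xi_k$ given $\mathcal G_k$, with respect to the standard Gaussian law on the range of $\Pi_k$.

For $k'\leq k$, conditioning on $\tau_k$ in place of $\tau_{k'}$ can only increase $\kappa_{j,k'}$, by the convexity of $KL$. By the chain rule, $\sum_{k'\leq k}\kappa_{j,k'}$ is therefore at most the mean relative entropy of $\omega_j$ given $\omega_1,\dots,\omega_{j-1}$ and $\tau_k$. This exceeds $\kappa_j$ by a conditional mutual information, which is at most $\Ent(\tau_k)$. Now $\tau_k$ is a list of $\#T_k$ symbols from an alphabet of size at most $2N^4$. Hence
\[
\sum_{k'\leq k}\kappa_{j,k'}\leq\kappa_j+C(1+\E\,\#T_k)\log N.
\]
We multiply by $2^{-k}$ and sum over $k\geq1$. Since $\sum_k2^{-k}\#T_k\leq2n\delta/b_j$ and $1\leq n\delta/b_j$, we obtain
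\begin{equation}\label{abel}
\sum_k2^{1-k}\kappa_{j,k}\leq\kappa_j+C\frac{n\delta}{b_j}\log N.
\end{equation}

Apply Talagrand's transportation inequality conditionally on $\mathcal G_k$. It gives a $\mathcal G_{k+1}$-measurable vector $\xi_k'$ which, given $\mathcal G_k$, is standard Gaussian on the range of $\Pi_k$, and which satisfies $\E|\xi_k-\xi_k'|^2\leq2\kappa_{j,k}$. We set
\[
z_j=\sum_k\Delta_j^{1/2}\xi'_k,\qquad d_j=\sum_k\Delta_j^{1/2}(\xi_k-\xi'_k).
\]
The multiplier $\Delta_j\Pi_k$ is $\mathcal G_k$-measurable, and $\sum_k\Delta_j\Pi_k=\Delta_j$. Successive conditioning gives (\ref{expmart}). The summands of $d_j$ are mutually orthogonal, and $\Delta_j\Pi_k\leq2^{1-k}b_j$. So (\ref{drift}) follows from (\ref{abel}). The last assertions follow from (\ref{expmart}), because $\Delta_j\leq b_j$ and all the diagonal entries of $\Delta_j$ equal $\delta$.
\end{proof}

\subsection{The upper bound and its stability}

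Functions of a real variable will act on vectors coordinate by coordinate. We define $U_0=h\mathbf 1$ and
\begin{equation}\label{Euler}
U_j=U_{j-1}+\beta z_j+\beta^2\zeta_j\delta\,\Phi_x(s_j,U_{j-1}+\beta z_j).
\end{equation}
By Lemma \ref{L3}, each coordinate of $U$ is an Euler scheme for (\ref{SDE}).

\begin{lemma}\label{L4}
Fix $r$ and consider homogeneous sets $A$ along a wide sequence.

\noindent(i) $F(A)\leq\cP+C\delta+o(1)$.

\noindent(ii) Suppose that $F(A)\geq\cP-o(1)$. Then the random $\sigma\in A$ of Lemma \ref{L2} can be coupled with a configuration $\sigma^*$ such that $\E\|\sigma-\sigma^*\|^2\leq C\sqrt\delta+o(1)$ and such that, given $\cF_r$, the coordinates of $\sigma^*$ are independent with means $\tanh U_r$.
\end{lemma}

\begin{proof}
(i) Let $Y_j=h\mathbf 1+\beta\sum_{j'\leq j}(z_{j'}+d_{j'})$, so that $Y_r=Y$. Let $\kappa_*$ be the mean relative entropy of $\sigma$ given $\cF_r$, with respect to the product law with means $\tanh Y$. Since $\Ent(\widetilde\rho)\leq Cn\log N=o(N)$,
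\[
\E\,Y\cdot\sigma+\Ent(\sigma\mid\omega)\leq\E\,Y\cdot\sigma+\Ent(\sigma\mid\cF_r)+o(N)=\E\sum_{a,i}\Phi(1,Y_r)-\kappa_*+o(N).
\]
By (\ref{drift}), $\kappa_j/t_j\geq\E|d_j|^2/(2\zeta_j\delta)-o(N)$.

Put $e_j=d_j-\beta\zeta_j\delta\,\Phi_x(s_j,Y_{j-1}+\beta z_j)$. Let $y,z,d,e$ be corresponding coordinates of $Y_{j-1},z_j,d_j,e_j$, and let $v=\Phi_x(s_j,y+\beta z)$. Using $\Phi_{xx}\leq1$ and completing the square,
\begin{align*}
\Phi(s_j,y+\beta z+\beta d)-\frac{d^2}{2\zeta_j\delta}
&\leq\Phi(s_j,y+\beta z)+\frac{\beta^2\zeta_j\delta}{2}v^2-\frac{e^2}{2\zeta_j\delta}+\frac{\beta^2}{2}d^2\\
&\leq\Phi(s_j,y+\beta z)+\frac{\beta^2\zeta_j\delta}{2}v^2-\frac{e^2}{4\delta}+C\delta^2.
\end{align*}
In the second line we used $d^2\leq2e^2+2\beta^2\delta^2$ and $4\beta^2\delta\leq1$. Given $\cF_{j-1}$, the variable $z$ is centered Gaussian with variance $\delta$. By Taylor's formula and (\ref{PDE}), the conditional mean of the first two terms is $\Phi(s_{j-1},y)+O(\epsilon_j)$, where
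\[
\epsilon_j=\delta^2+\delta\big(\zeta(s_j)-\zeta(s_{j-1})\big),\qquad\sum_j\epsilon_j\leq2\delta.
\]
We sum over $j$ and over the coordinates, and insert the result in Lemma \ref{L2}. This gives
\begin{equation}\label{deficit}
F(A)\leq\cP+C\delta+o(1)-\frac{\kappa_*}{N}-\frac1{4\delta}\sum_j\E\|e_j\|^2.
\end{equation}

(ii) The two subtracted terms in (\ref{deficit}) are now at most $C\delta+o(1)$. The sequence $Y_j$ satisfies (\ref{Euler}) with the additional term $\beta e_j$. Since $\Phi_x$ is $1$-Lipschitz, $\|Y_r-U_r\|\leq C\sum_j\|e_j\|$. By the Cauchy--Schwarz inequality, $\E\|Y_r-U_r\|^2\leq C\delta+o(1)$. Given $\cF_r$, Marton's inequality couples $\sigma$ with the product law with means $\tanh Y_r$. We couple the latter, coordinate by coordinate, with the product law with means $\tanh U_r$.
\end{proof}

\subsection{The lower bound}

For a fixed group we compare the machine with $n$ replicas of the SK model. Comparisons of this type appear in \cite{Issa}, \cite{BS}, and the use of ultrametric trees of replicas at the level of the free energy follows \cite{Subag}.

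\begin{lemma}\label{L5}
Fix $G$ and $\epsilon>0$. Let $Q:G\to[0,1]$ be such that $(Q(j-i))$ is an ultrametric matrix with off-diagonal entries in $\supp\mu$. Then
\[
\liminf_{K\to\infty}F\big(\{\sigma:\max_g|Q_\sigma(g)-Q(g)|\leq\epsilon\}\big)\geq\cP.
\]
\end{lemma}

\begin{proof}
Regard $\sigma(i)=(\sigma_a(i))_a$, $i\in G$, as $n$ configurations of the SK model with $K$ spins. Put $R_{ij}(\sigma,\sigma')=K^{-1}\sum_a\sigma_a(i)\sigma'_a(j)$. Let $A$ be the set where $|R_{ij}(\sigma,\sigma)-Q(j-i)|\leq\epsilon$ for all $i,j$. It is contained in the set of the statement. Define $Z_0$ and $F_0$ as $Z$ and $F$, with $H_0(\sigma)=\sum_iH_K(\sigma(i))$ in place of $H$.

We first check that $F_0(A)\to\cP$. Add to $H_K$ a small independent mixture of Gaussian interactions of all orders greater than two. As the mixture tends to zero, the free energies change by an amount tending to zero uniformly in $K$. Moreover, the perturbed Parisi measure tends weakly to $\mu$, by the uniqueness of $\mu$. The perturbed model is generic. Its overlap array therefore converges to that of the Ruelle cascade with the perturbed Parisi measure \cite[Section 3.7]{Pan}. Every vertex of a cascade has infinitely many children of positive weight, so after discretizing the overlap every finite tree shape has positive probability. Hence, for a small enough mixture, $\E[Z_0(A)/Z_0]$ stays bounded away from zero as $K\to\infty$. By concentration, $F_0(A)-F_0\to0$ in the perturbed model. Removing the perturbation proves the claim.

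The covariance of $H_0$ is $\frac K2\sum_{i,j}R_{ij}^2$. Subtracting (\ref{cov}) leaves
\[
\frac K2\sum_{g,i}\Big(R_{i,i+g}-\frac1n\sum_{j}R_{j,j+g}\Big)^2\geq0,
\]
which is at most $Kn^2\epsilon^2/2$ on the diagonal of $A\times A$. Kahane's inequality gives $F(A)\geq F_0(A)-\beta^2n\epsilon^2/4$. The set in the statement increases with $\epsilon$, so we may let $\epsilon\to0$ in this bound.
\end{proof}

For large groups we use a state whose magnetization is constant in space.

\begin{lemma}\label{L6}
There is $\mathbf m\in[-1,1]^K$, depending on $H_K$, such that, in probability as $K\to\infty$, the measure $K^{-1}\sum_a\delta_{\mathbf m_a}$ converges weakly to the law of $M_q$, and
\[
\frac1K\Big(\beta H_K(\mathbf m)+\sum_a\big(h\mathbf m_a+S(\mathbf m_a)\big)\Big)\to\cP-\frac{\beta^2}{4}(1-q)^2.
\]
\end{lemma}

\begin{proof}
Take a maximizer for $T_{K,\epsilon_K}(0)$, where $\epsilon_K\to0$ slowly. The second assertion is the case $f=0$ of (\ref{TAP}), together with concentration.

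Let $f$ be Lipschitz and $t\in\R$ small. Since $S''\leq-1$, the difference $\Upsilon=\Phi^{tf}-\Phi^0$ satisfies $\Upsilon(q,x)=tf(\tanh x)+O(t^2)$, uniformly in $x$. By (\ref{PDE}) and It\^o's formula, $e^{\Upsilon(s,X_s)}$ has drift $\frac12\beta^2(1-\zeta)\Upsilon_x^2e^\Upsilon\geq0$. Hence $\Upsilon(0,h)\leq t\E f(M_q)+O(t^2)$. By (\ref{TAP}) and concentration, with probability tending to one,
\[
\frac tK\sum_af(\mathbf m_a)\leq T_{K,\epsilon_K}(tf)-T_{K,\epsilon_K}(0)\leq t\E f(M_q)+O(t^2).
\]
Letting $t\to0$ from both sides gives the first assertion.
\end{proof}

The next lemma computes the contribution of the fluctuations around this state. Its proof combines water-filling with the method of \cite{EK} for the spiked Wigner model. See \cite{BKR} for a related reduction in rank.

\begin{lemma}\label{L7}
Consider a wide sequence and deterministic $\mathbf m\in[-1,1]^K$ whose empirical laws converge to the law of $M_q$. Let $\pi$ be the law of $x=(\sigma_a(i)-\mathbf m_a)$, where the signs $\sigma_a(i)$ are independent with means $\mathbf m_a$. Let $A\subset\supp\pi$ satisfy $\pi(A)\to1$, and $\rho_x\leq2$ for $x\in A$. Then
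\[
\Lambda=\int_A\exp\Big(\beta H(x)-\frac{\beta^2}{2}\Var H(x)\Big)\pi(dx)
\]
is at least $e^{-o(N)}$ with probability tending to one.
\end{lemma}

\begin{proof}
It suffices to prove that $\E\Lambda\log\Lambda\leq o(N)$. Indeed, $\E\Lambda=\pi(A)\to1$, so this bound gives $\E[\Lambda;\,1/4\leq\Lambda\leq e^{o(N)}]\geq1/2$. Hence $\mathbb P(\Lambda\geq1/4)\geq e^{-o(N)}$. On $A$ we have $\Var H(x)\leq2N$, so $\log\Lambda$ is an $O(\sqrt N)$-Lipschitz function of the weights, and concentration finishes the proof.

Write $\bar H(x)=\beta H(x)-\frac12\beta^2\Var H(x)$. A Gaussian change of measure gives
\[
\E\Lambda\log\Lambda=\int_A\pi(dy)\,\E\log\int_A\exp\Big(\bar H(x)+\frac{\beta^2N}{2}\tr|\rho_{x,y}|^2\Big)\pi(dx).
\]
Round the real and imaginary parts of $\overline{\rho_{x,y}}$ toward zero, to multiples of $1/K$. This produces one of at most $(4K+1)^{2n}$ multipliers $\lambda$, with $|\lambda|\leq2$ and
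\[
\tfrac12\tr|\rho_{x,y}|^2\leq\langle x,\lambda y\rangle-\tfrac12\tr|\lambda|^2+K^{-2}.
\]
For each such $\lambda$, put
\[
J_\lambda=\log\int_Ae^{\bar H(x)+\beta^2x\cdot\lambda y}\pi(dx)-\frac{\beta^2N}{2}\tr|\lambda|^2.
\]
This function is $O(\sqrt N)$-Lipschitz in the weights, and it is convex and $O(\sqrt N)$-Lipschitz in $y$. With $y$ distributed according to $\pi$, concentration gives $\E\max_\lambda|J_\lambda-\E J_\lambda|=O(\sqrt{Nn\log K})=o(N)$. It remains to prove that $\E J_\lambda\leq o(N)$, uniformly in $\lambda$.

Write $\lambda=\gamma O$, where $\gamma=|\lambda|$ and $O$ is a multiplier of modulus one. Let $\omega\in\R^N$ and $\xi\in\R$ be standard Gaussian. We apply (\ref{Kah}) to
\[
\Psi=\beta H(x)+\beta\Big(\frac N2\tr\gamma^2\Big)^{1/2}\xi,\qquad\Psi'=\beta x\cdot\gamma^{1/2}\omega,
\]
whose covariances differ by $\frac12\beta^2N\tr|\rho_{x,x'}-\gamma|^2\geq0$. After dropping the restriction to $A$, we get
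\[
\E J_\lambda\leq\E\log f_\gamma(\omega+\beta\gamma^{1/2}Oy)-\frac{\beta^2N}{4}\tr\gamma^2.
\]
Here $f_\gamma$ is the density of $\omega+\beta\gamma^{1/2}y$ with respect to the standard Gaussian law. Let $\mathcal D(\gamma)$ be its relative entropy. Since $O$ is orthogonal and commutes with $\gamma$, the vector $\omega+\beta\gamma^{1/2}Oy$ has the same relative entropy. By Gibbs' inequality, the first term on the right is at most $\mathcal D(\gamma)$.

Now put $\gamma^\nu=(\gamma-\nu)_+$ and $s(\nu)=\tr\gamma^\nu$. Let $\bar y$ be the conditional mean of $y$ given $\omega+\beta(\gamma^\nu)^{1/2}y$. The I-MMSE relation \cite{GSV} gives, for almost every $\nu$,
\[
-\frac{d}{d\nu}\mathcal D(\gamma^\nu)=\frac{\beta^2}{2}\E|1_{\{\gamma>\nu\}}\bar y|^2\leq\frac{\beta^2}{2}\E|\bar y|^2.
\]
Revealing all the other coordinates of $y$ can only increase $\E\bar y_a(i)^2$. What remains is a scalar Gaussian observation of $y_a(i)$ with signal-to-noise ratio $\beta^2s(\nu)$. Let $\theta(\mathbf m_a,s(\nu))$ be the second moment of the conditional mean in this scalar problem. The function $\theta$ is continuous. Hence $\E\|\bar y\|^2\leq\Theta(s(\nu))+o(1)$, uniformly, where $\Theta(s)=\E\theta(M_q,s)$. Since $\frac12\tr\gamma^2=\int_0^{\max\gamma}s(\nu)\,d\nu$, a change of variables gives
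\begin{equation}\label{band}
\E J_\lambda\leq\frac{\beta^2N}{2}\int_0^{\tr\gamma}(\Theta(s)-s)\,\Big|\frac{d\nu}{ds}\Big|\,ds+o(N).
\end{equation}
On $[q,1]$, equation (\ref{SDE}) reads $dX=\beta^2\tanh X\,ds+\beta\,dW$. This is the filtering equation for a sign observed in Gaussian noise. Therefore $\Theta(s)=\E(M_{q+s}-M_q)^2=\Gamma(q+s)-q$ for $s\leq1-q$, while $\Theta(s)\leq1-q$ for every $s$. By (\ref{opt}), $\int_0^t(\Theta(s)-s)\,ds\leq0$ for all $t\geq0$. The weight $|d\nu/ds|$ is nonnegative and nonincreasing, so the integral in (\ref{band}) is nonpositive.
\end{proof}

\begin{theorem}\label{Thm1}
Fix $\beta>0$ and $h\in\R$. Consider any sequence of finite Abelian groups $G$ and widths $K$.

\noindent(i) If $K/\log(2\#G)\to\infty$, then $N^{-1}\log Z\to\cP$ in $L^2$.

\noindent(ii) There is an absolute constant $c>0$ such that $F\geq c\beta\sqrt{K^{-1}\log(\#G/8)}-|h|$ whenever $\#G\geq8$. In particular, $F\to\infty$ if $K/\log\#G\to0$.
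\end{theorem}

\begin{proof}
(i) By (\ref{conc}), it is enough to show that $F\to\cP$. Splitting the configurations into homogeneous cells, and using (\ref{cells}) and Lemma \ref{L4}(i), we get $\limsup F\leq\cP+C/r$ for every large $r$.

For the lower bound we pass to a subsequence along which either $G$ is fixed or $n\to\infty$. In the first case we apply Lemma \ref{L5}, with $Q(g)=q$ for $g\neq0$.

Suppose that $n\to\infty$. Splitting each filter into its mean over $G$ and the remainder gives
\[
H(x)=nH_K(\bar x)+H^\perp(x),\qquad\bar x_a=\frac1n\sum_ix_a(i).
\]
Here $H_K$ is an SK Hamiltonian independent of $H^\perp$, and $H^\perp$ does not change when a constant is added to a channel. Choose $\mathbf m$ by Lemma \ref{L6}, and condition on $H_K$. Let $H_K'$ be an independent copy of $H_K$. Then $H'(x)=nH'_K(\bar x)+H^\perp(x)$ has the law of $H$ and is independent of $\mathbf m$.

Let $\pi$ be as in Lemma \ref{L7}. Under $\pi$, each $\rho_x(\chi)$ is an average of $K$ independent, uniformly subexponential variables with means $1-\mathbf m_a^2$. Also, $\log\pi(x)$ has variance $O(N)$. By the inequalities of Bernstein and Chebyshev, and since $\log n=o(K)$, there is a set $A$ with $\pi(A)\to1$ on which
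\[
\max_\chi|\rho_x(\chi)-(1-q)|=o(1),\qquad-\log\pi(x)=n\sum_aS(\mathbf m_a)+o(N).
\]
On $A$ we have $K^{-1}\sum_a\bar x_a^2=\rho_x(1)/n\to0$. With probability tending to one, the quadratic forms $H_K$ and $H'_K$ have bounded operator norms. Then, uniformly on $A$,
\[
H(\mathbf m+x)=nH_K(\mathbf m)+H'(x)+o(N),\qquad\Var H'(x)=\frac N2(1-q)^2+o(N),
\]
and $\sum_{a,i}x_a(i)=o(N)$. Restricting the partition function to $\mathbf m+A$, we find
\[
\log Z\geq n\Big(\beta H_K(\mathbf m)+\sum_a\big(h\mathbf m_a+S(\mathbf m_a)\big)\Big)+\frac{\beta^2N}{4}(1-q)^2+\log\Lambda-o(N),
\]
where $\Lambda$ is formed with $H'$. By Lemmas \ref{L6} and \ref{L7}, the right-hand side is at least $N\cP-o(N)$ with probability tending to one. By (\ref{conc}), $\liminf F\geq\cP$.

(ii) For a character $\chi$, let all the channels of $\sigma^\chi$ equal the sign of $\operatorname{Re}\chi$, with the sign of $0$ taken to be $1$. Since $\sum_i|\operatorname{Re}\chi(i)|\geq n/2$, we have $\rho_{\sigma^\chi}(\chi)\geq n/4$. Any spectrum is at least $n/8$ on at most eight characters. We can therefore choose greedily at least $n/8$ of these configurations so that any two of their spectra differ by at least $n/8$ at some character. For two of them, (\ref{cov}) gives
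\[
\E(H(\sigma)-H(\sigma'))^2\geq\frac N2\tr(\rho_\sigma-\rho_{\sigma'})^2\geq\frac{Nn}{128}.
\]
Sudakov's inequality yields $\E\max H\geq c\sqrt{Nn\log(n/8)}$, which proves (ii).
\end{proof}

\section{\label{S5}The samples are generated by belief networks}

Throughout this section $h=0$.

\begin{lemma}\label{L8}
Fix $m$. Along a wide sequence, consider $m$-tuples $\boldsymbol g$ of distinct elements of $G$ and sets $A$ with $F(A)\to\cP$. Then, along a subsequence, there are $\sigma\in A$ such that $L_\sigma^{\boldsymbol g}$ converges to an element of $\mathcal B_m$.
\end{lemma}

\begin{proof}
\emph{Step 1: passage to a limit.} The matrix path $s\mapsto(\gamma^\sigma(s)[g_k-g_{k'}])_{k,k'}$ starts at zero, has positive semidefinite increments, and has diagonal entries equal to $s$. Its entries are therefore $1$-Lipschitz. Together with $L_\sigma^{\boldsymbol g}$, it ranges over a fixed compact metric space. We partition this space into at most $N$ cells with diameters tending to zero. By (\ref{cells}), after shrinking $A$ and passing to a subsequence, we may assume that the path and the patch law converge uniformly on $A$. We call the limits $(c^{kk'}_s)$ and $L$.

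Let $(W^k)$ be the centered Gaussian process with independent increments and covariance $c$. Let $X^k$ and $M^k$ be the corresponding processes given by (\ref{SDE}).

For a given $r$, we pass to a homogeneous subset of $A$ whose free energy still tends to $\cP$, and we apply Lemma \ref{L4}(ii). We write $\approx$ and $\lesssim$ for relations that hold up to an error which vanishes when first $K\to\infty$ and then $r\to\infty$.

The entries $\Delta_j[g_k-g_{k'}]$ converge uniformly to deterministic limits. We apply (\ref{expmart}) successively in $j$, with imaginary $\theta$. It shows that $(z_j(a,i+g_k))_{j,k}$ converges in law to $(W^k_{s_j}-W^k_{s_{j-1}})_{j,k}$, uniformly in $(a,i)$. The drift in (\ref{SDE}) is bounded and Lipschitz in $x$, so the scheme (\ref{Euler}) converges to (\ref{SDE}) as $r\to\infty$. Since
\[
L\approx\E L^{\boldsymbol g}_\sigma\approx\E L^{\boldsymbol g}_{\sigma^*},
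\]
we conclude that $L$ is the law of conditionally independent signs with means $\tanh X^k_1$. It remains to identify $c$.

\emph{Step 2: an inequality for the spectrum.} Fix $k\neq k'$, and write $g=g_k-g_{k'}$ and $c_s=c_s^{kk'}$. Fix a rational $s\in(0,1)$, and take $r$ such that $s=s_j$ for some $j$. Put
\[
T=\{\widetilde\rho>\nu_j\},\qquad\psi_\pm(\chi)=1\pm\operatorname{Re}\chi(g),\qquad\phi_\pm=1_T\psi_\pm.
\]
The multipliers $\phi_\pm$ are $\cF_j$-measurable, $0\leq\phi_\pm\leq\psi_\pm\leq2$, and $\nu_j\tr\phi_\pm\leq2$. When choosing the homogeneous subset, we may also require that $\tr\phi_\pm$ be within $N^{-2}$ of deterministic numbers $\varphi_\pm\geq0$. Since $\widetilde\rho\,1_T=\gamma_j+\nu_j1_T$,
\begin{equation}\label{left}
\langle\sigma,\phi_\pm\sigma\rangle=\tr(\phi_\pm\rho_\sigma)\approx s\pm c_s+\nu_j\varphi_\pm.
\end{equation}

We now estimate the same quantity through $\sigma^*$. Let $V_t=\Phi_x(s_t,U_t)$ and $D_t=\Phi_{xx}(s_t,U_t)$ for $0\leq t\leq r$. By Taylor's formula and the $x$-derivative of (\ref{PDE}), each coordinate of $V_t-V_{t-1}-\beta D_{t-1}z_t$ has conditional mean $O(\epsilon_t)$ and second moment $O(\delta^2)$. Here products are taken coordinatewise. Thus, up to an error $O(\sqrt\delta)$ in $L^2$ in each coordinate,
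\[
\sigma^*=V_j+\beta\sum_{t>j}D_{t-1}z_t+(\sigma^*-V_r).
\]
The terms after $V_j$ are martingale differences, and $\phi_\pm$ is $\cF_j$-measurable. Hence the cross terms in $\E\langle\sigma^*,\phi_\pm\sigma^*\rangle$ vanish. The conditional covariance of $z_t$ is at most $b_tI$, that of $\sigma^*$ is diagonal, and the diagonal entries of $\phi_\pm$ equal $\tr\phi_\pm$. Therefore
\begin{align}
\E\langle\sigma,\phi_\pm\sigma\rangle
&\lesssim\E\langle V_j,\psi_\pm V_j\rangle+\varphi_\pm\Big(\beta^2\sum_{t>j}b_t\E\|D_{t-1}\|^2+1-\E\|V_r\|^2\Big)\nonumber\\
&\approx\Gamma(s)\pm\E M^k_sM^{k'}_s+\varphi_\pm\Big(\sum_{t>j}b_t\Gamma'(s_{t-1})+1-\Gamma(1)\Big).\label{right}
\end{align}
The errors do not accumulate, because $\varphi_\pm\sum_{t>j}b_t=\varphi_\pm\nu_j$ is bounded. By Lemma \ref{L1}, $\Gamma'\leq1$. Since $b_t\geq\delta$,
\[
\sum_{t>j}b_t\big(1-\Gamma'(s_{t-1})\big)\geq\delta\sum_{t>j}\big(1-\Gamma'(s_{t-1})\big)\approx1-s-\Gamma(1)+\Gamma(s).
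\]
Comparing (\ref{left}) with (\ref{right}), we obtain
\begin{equation}\label{main}
\pm\big(c_s-\E M^k_sM^{k'}_s\big)+(1-\varphi_\pm)\big(s-\Gamma(s)\big)\lesssim0.
\end{equation}

\emph{Step 3: the range $s>q$.} Here $\Gamma(s)<s$. We add the two inequalities (\ref{main}) and use $\varphi_++\varphi_-\approx2\#T/n$. This gives $\#T/n\approx1$. The multiplier $\gamma(1)-\gamma(s)=\min\{\widetilde\rho,\nu_j\}$ equals $\nu_j$ on $T$ and lies in $[0,\nu_j]$ elsewhere, and $\nu_j\leq n/\#T$. A constant multiplier has kernel zero at $g\neq0$. Hence
\[
|(\gamma(1)-\gamma(s))[g]|\leq\nu_j(1-\#T/n)\approx0.
\]
So $c$ is constant on $[q,1]$.

\emph{Step 4: the range $s\leq q$.} Here $\Gamma(s)=s$, and (\ref{main}) gives $c_s=\E M_s^kM_s^{k'}$. By continuity this holds on all of $[0,q]$. We differentiate and use $\Gamma'=1$. For almost every $s\in(0,q)$,
\[
c'_s\;\E\big(\Phi_{xx}(s,X^k_s)-\Phi_{xx}(s,X_s^{k'})\big)^2=0.
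\]
Suppose that $|c_s|<s$. Then $(W^k_s,W_s^{k'})$ has full support in $\R^2$. Since $|X_s-\beta W_s|\leq\beta^2$, for every $R$ the event $\{|X^k_s|\leq\beta^2+1,\ X^{k'}_s\geq R\}$ has positive probability. The function $\Phi_{xx}(s,\cdot)$ is positive, Lipschitz and integrable, so it tends to zero at infinity. Hence the expectation above is positive, and $c'_s=0$.

Let $u_{kk'}$ be the largest $s$ with $|c_s|=s$. Since $c$ is $1$-Lipschitz, we have shown that
\[
c^{kk'}_s=\pm\min\{s,u_{kk'}\},\qquad u_{kk'}\leq q.
\]
The condition $u_{kk'}\geq s$ means that $W^k=\pm W^{k'}$ on $[0,s]$. This is an equivalence relation, so $u$ is ultrametric. Choose a representative in each class of the relation $u_{kk'}>0$, and let $e_k$ be the sign relating $W^k$ to its representative. Then $(e_kW^k)$ has covariance $\min\{s,u_{kk'}\}$. The drift in (\ref{SDE}) is odd, and therefore $L\in\mathcal B_m$.
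\end{proof}

\begin{theorem}\label{Thm2}
Let $h=0$, $\beta>0$, $\epsilon>0$ and $m\geq3$. There is $c=c(\beta,\epsilon,m)>0$ with the following property. For every finite Abelian group $G$ and every $K\geq c^{-1}\log(2\#G)$, the assertions below hold for all $\sigma$ outside a set $\mathcal E$ with $\E\boldsymbol P(\mathcal E)\leq e^{-cK}$.

\noindent(i) For every tuple $\boldsymbol g$ of $m'\leq m$ distinct elements of $G$, the patch law $L^{\boldsymbol g}_\sigma$ is within $\epsilon$ of $\mathcal B_{m'}$.

\noindent(ii) $|Q_\sigma(g)|\leq q+\epsilon$ for all $g\neq0$, and
\[
|Q_\sigma(g+g')|\geq\min\{|Q_\sigma(g)|,|Q_\sigma(g')|\}-\epsilon\quad\text{for all }g,g'\in G.
\]

\noindent(iii) Suppose that $G=G_l$ with $p$ odd, and let $l_0\leq l$ satisfy $p^{l_0}\leq m$. Then the patch law on the ball $p^{l-l_0}G_l$ is within $\epsilon$ of a $p$-adic belief network of depth $l_0$.
\end{theorem}

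\begin{proof}
(i) Let $\mathcal E_{\boldsymbol g}$ be the set where (i) fails for $\boldsymbol g$. There is $t>0$ such that $F(\mathcal E_{\boldsymbol g})\leq\cP-t$ for all $G$, $K$, $\boldsymbol g$ with $K\geq t^{-1}\log(2n)$. Otherwise there would be a wide sequence with $F(\mathcal E_{\boldsymbol g})\to\cP$, contrary to Lemma \ref{L8}. By Theorem \ref{Thm1}, $F\geq\cP-t/4$ once $K/\log(2n)$ is large. By (\ref{conc}),
\[
\E\boldsymbol P(\mathcal E_{\boldsymbol g})\leq e^{-tN/4}+4e^{-Kt^2/(16\beta^2)}.
\]
We sum over the at most $mn^m$ tuples and take $c$ small.

(ii) We apply (i), with $\epsilon/4$ in place of $\epsilon$, to the tuples $(0,g)$ and $(0,g,g+g')$. The inequality is trivial if the last three points are not distinct.

(iii) There are finitely many pairs $(p,l_0)$ with $l_0\geq1$ to consider. By the argument in (i), it suffices to show that any limit $L\in\mathcal B_{p^{l_0}}$ of patch laws on the ball is a $p$-adic belief network. The correlations of $L$ are translation invariant, so $e_ie_ju_{ij}=Q(i-j)$ for a function $Q$ on $G_{l_0}$. By ultrametricity, each set $\{|Q|\geq s\}$ with $s\leq1$ is a subgroup, and hence a ball. Thus $u$ has the form (\ref{Parisi}).

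On the subgroup $\{Q\neq0\}$, the sign of $Q(g)$ equals $e_{i+g}e_i$ for every $i$. It is therefore a homomorphism to $\{-1,1\}$, and it is trivial because $p$ is odd. So $e$ is constant on the cosets of this subgroup. Under $\boldsymbol B_u$, distinct cosets are independent, and each has a law invariant under a global sign change. Hence $L=\boldsymbol B_u$.
\end{proof}

The family of networks in Theorem \ref{Thm2}(iii) cannot be replaced by a smaller closed family.

\begin{theorem}\label{Thm3}
Let $h=0$ and $\beta>0$. Fix an odd prime $p$, a depth $l$, and a Parisi matrix $u$ as in (\ref{Parisi}). Let $G=G_l$, let $L_\sigma$ be the patch law on the whole group, and let $K\to\infty$.

\noindent(i) For every $\epsilon>0$, $K^{-1}\log\boldsymbol P(L_\sigma\text{ is within }\epsilon\text{ of }\boldsymbol B_u)\to0$ in probability.

\noindent(ii) Fix any $t>0$ and multiply the Boltzmann weights by
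\[
\exp\Big(-tN\sum_{g\neq0}\big(Q_\sigma(g)-q_{\ord(g)}\big)^2\Big).
\]
Under the resulting distribution, $L_\sigma\to\boldsymbol B_u$ in probability.
\end{theorem}

\begin{proof}
Let $A_{\epsilon'}$ be the set where $|Q_\sigma(g)-q_{\ord(g)}|\leq\epsilon'$ for all $g\neq0$. By Lemmas \ref{L1} and \ref{L5} and Theorem \ref{Thm1}, $F(A_{\epsilon'})\to\cP$ for every $\epsilon'>0$. Let $\mathcal E_{\epsilon'}$ be the set where $L_\sigma$ is not within $\epsilon'$ of any $p$-adic belief network. The proof of Theorem \ref{Thm2} shows that $\limsup F(\mathcal E_{\epsilon'})<\cP$. Hence $F(A_{\epsilon'}\setminus\mathcal E_{\epsilon'})\to\cP$, by (\ref{cells}).

A network $\boldsymbol B_{u'}$ has correlation matrix $u'$ and depends continuously on it. Thus, for small $\epsilon'$, the law $L_\sigma$ is within $\epsilon$ of $\boldsymbol B_u$ on $A_{\epsilon'}\setminus\mathcal E_{\epsilon'}$. Now (\ref{conc}) gives (i).

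For (ii), restricting to $A_{\epsilon''}$ with $\epsilon''$ arbitrarily small shows that the perturbed free energy also tends to $\cP$. Both $\mathcal E_{\epsilon'}$ and the complement of $A_{\epsilon'}$ have perturbed free energy with upper limit less than $\cP$. The bound (\ref{conc}) holds for the perturbed weights as well, so both sets have vanishing probability.
\end{proof}

\section{Discussion}

\subsection{The two ultrametricities}

In hierarchical models the tree is put into the energy, through couplings that depend on $|i-j|_p$. In (\ref{H}) all the entries of a filter have the same law, and only the group structure is used. Replica symmetry breaking supplies the ultrametric inequality, and the subgroups of $G$ decide which trees are possible. The cyclic groups of prime power order are the only finite Abelian groups whose subgroups form a chain. They are therefore the only ones for which a single tree carries all the possibilities. For $\beta\leq1$ one has $q=0$, and the only network is the uniform law. For $\beta>1$ the $p$-adic networks of depth $l$ form an $l$-dimensional family.

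Theorem \ref{Thm3} shows that the members of this family cannot be distinguished on the exponential scale. It is consistent with our results that the unperturbed machine prefers the uniform law by a subexponential factor.

\begin{problem}
For fixed $l$, $h=0$ and $\beta>1$, find the subexponential order of the probability in Theorem \ref{Thm3}(i).
\end{problem}

\subsection{Other architectures}

Lemma \ref{L2} uses the fact that the covariance (\ref{cov}) is a convex function of the cross spectrum. This fails for restricted machines, such as those of \cite{Z1}, where the channels form two layers and only channels in different layers interact. Without weight sharing, the free energy of such models with centered spins was identified in \cite{CIM}.

\begin{problem}
Determine whether a wide convolutional restricted Boltzmann machine has the same free energy as the restricted machine with independent weights.
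\end{problem}

\begin{problem}
Compute the free energy on $G_l$ when $K/l$ tends to a finite positive limit, and determine whether it equals $\cP$ above a finite critical ratio.
\end{problem}

\section{Conclusions}

A convolutional Boltzmann machine with Gaussian filters between all pairs of channels has the free energy of the SK model when its width is large compared with the logarithm of the size of the group, and this order cannot be lowered. In that regime, at zero bias, the translates of a sample are approximately ultrametric up to signs. On $G_l$ with $p$ odd, the local statistics are then close to those of a belief network on the $p$-adic tree, and for fixed $l$ all these networks occur at no cost in free energy. For this class of machines, this gives a precise form to the relation between deep belief networks and ultrametric spin glasses proposed in \cite{Z1}.

\end{document}
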